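\documentclass[12pt,reqno]{amsart}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\val}{\operatorname{value}}
\newcommand{\GG}{\operatorname{GGain}}
\newcommand{\MG}{\operatorname{MGain}}

\begin{document}

\title[Optimal safe strategies on trees]{Optimal safe strategies\\ for competitive diffusion on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The safety value of two-player Competitive Diffusion is the largest expected number of vertices that a player can secure against every opponent. For a spider with $m\geq 3$ legs of $\ell$ vertices each, Janssen and Vautour placed this value between $\ell-\sqrt{\ell/m}+O(1)$ and $\ell$. We prove that it always lies within $1$ of $\ell-\frac14\log_{m-1}\ell$, and we give an estimate for unequal legs when each leg has fewer than half of the vertices. For an arbitrary tree on $n$ vertices, we replace their heuristic by a linear-time algorithm which either solves the game or reduces it, with no loss, to a matrix game of order $O(\sqrt n)$. This yields an optimal safe strategy in linear time for almost all labelled trees. For every tree, it yields a strategy within $\varepsilon$ of optimal in an expected $O(n^{1.19}\log(n/\varepsilon))$ arithmetic operations.
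\end{abstract}

\maketitle

\section{Introduction}

When rival messages travel through a social network, the audience of each depends on where the others were launched. {\sl Competitive Diffusion}, due to Alon, Feldman, Procaccia and Tennenholtz \cite{Alon}, models this situation as a game on a graph. Every player picks one starting vertex, the messages spread at equal speed, and a vertex is won by the message that arrives first. A vertex reached by two messages at once is won by nobody and passes nothing on.

A player who knows nothing about her rival may ask how many vertices she can be sure to win on average. This number is her {\sl safety value}. To attain it she must randomize, since a rival who guesses her starting vertex leaves her with nothing. Janssen and Vautour \cite{JV} studied this problem for two players on a tree. For the spider $S$ with $m$ legs of $\ell$ vertices each, they proved that
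\begin{equation}\label{old}
\ell-\sqrt{\ell/m}+O(1)\leq \val(S)\leq \ell .
\end{equation}
They also solved the game on complete $m$-ary trees. For general trees they proposed the Centroidal Safe Strategy (CSS) algorithm, a heuristic whose distance from the optimum they measured by experiment.

We improve both the bounds for spiders and the algorithm. Theorem \ref{equal} states that
\[
\left|\val(S)-\left(\ell-\tfrac14\log_{m-1}\ell\right)\right|\leq 1
\qquad\text{for all } m\geq3,\ \ell\geq1 .
\]
Thus neither side of (\ref{old}) has the correct second-order term. The lower bound in (\ref{old}) comes from a strategy that is uniform near the body of the spider. Ours uses probabilities that grow geometrically with the distance from the body. Theorem \ref{unequal} treats spiders on $n$ vertices with unequal legs, the longest having $\ell<n/2$ vertices. It determines $\ell-\val(S)$ asymptotically whenever the number of legs is bounded and $(n-2\ell)/\sqrt n\to\infty$.

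We then show that, on any tree, both players may confine themselves to a few paths leaving the centroid. These paths can be found in linear time. Either the game on them has a closed-form solution, or they contain $O(\sqrt n)$ vertices in total, and this order is best possible (Theorem \ref{kernel} and Corollary \ref{extremal}). The remaining game is a small linear program. We obtain optimal strategies in linear time for almost all labelled trees, and strategies within $\varepsilon$ of optimal for every tree in an expected $O(n^{1.19}\log(n/\varepsilon))$ arithmetic operations. For comparison, the full game matrix has $n^2$ entries, and the CSS algorithm can miss the safety value by $\Omega(n)$.

\subsection{Related Work}

The choice of influential starting vertices by a single agent was studied by Kempe, Kleinberg and Tardos \cite{KKT}. For the competitive model of \cite{Alon}, most work concerns pure Nash equilibria. Small and Mason \cite{SM} showed that two players always have one on a tree. Other graph classes and larger numbers of players are treated in \cite{Ros,BFT,Eno}, and the complexity of deciding existence in \cite{EB,Ito}.

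According to \cite{JV}, the safe game originates in a manuscript of Boudreau, Janssen, Nowakowski and Roshanbin \cite{BJNR}, which deals with paths. Paths, spiders and the CSS algorithm also appear in Vautour's thesis \cite{Vau}. We know of no later improvement of (\ref{old}) or of the CSS algorithm.

We take from \cite{JV} the use of the centroid and of branch weights, and the method of equalizing gains to find good strategies. The threshold in our first pruning rule is the one that defines a ``thick branch'' in \cite{JV}, and the two-vertex strategy in Lemma \ref{light} is the one used there for such a branch. What we add is a proof that this test can be applied at every vertex of every tree with no loss to either player.

\section{Preliminaries}

\subsection{Competitive Diffusion on a Tree}

Let $T$ be a tree with $n\geq2$ vertices. Player 1 (she) colours a vertex $x$, and Player 2 (he) simultaneously gives another colour to a vertex $y$. If $x=y$, this vertex turns grey. In each later round, an uncoloured vertex that has exactly one of the two colours among its neighbours takes that colour, and one that has both turns grey. Grey does not spread. The {\em gain} $A(x,y)$ is the final number of vertices with the colour of Player 1.

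We have $A(x,x)=0$. If $x\neq y$, the colours meet in the middle of the path $x=x_0,x_1,\dots,x_D=y$. Hence
\begin{equation}\label{cut}
A(x,y)=\text{the size of the component of $x$ in } T-x_{\lceil D/2\rceil-1}x_{\lceil D/2\rceil}.
\end{equation}
Moving one end of the path moves its middle in the same direction. So, for every vertex $z$ on this path,
\begin{equation}\label{mono}
A(x,z)\leq A(x,y),\qquad\text{and}\qquad A(z,y)\geq A(x,y)\ \text{ if } z\neq y .
\end{equation}

\subsection{Mixed Strategies and the Safe Game}

A {\em mixed strategy} is a probability distribution on the vertices. We identify a vertex with the strategy that always chooses it, and extend $A$, like every other function of two vertices, bilinearly. In the terminology of \cite{JV}, a strategy $X$ of Player 1 is a {\em safe strategy} and a strategy $Y$ of Player 2 is an {\em opposing strategy}. The {\em guaranteed gain} of $X$ and the {\em maximal gain} against $Y$ are
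\[
\GG(X)=\min_y A(X,y),\qquad \MG(Y)=\max_x A(x,Y).
\]
By the minimax theorem, $\max_X\GG(X)=\min_Y\MG(Y)$. This number is the {\em safety value} $\val(T)$, and strategies attaining it are {\em optimal}. We write $t^+=\max(t,0)$.

\subsection{Weights and Centroid}

The {\em weight} $w(v)$ of a vertex $v$ is the size of a largest component of $T-v$. A vertex of minimum weight is a {\em centroid} vertex, and these are exactly the vertices of weight at most $n/2$ \cite{KA}. We root $T$ at a centroid vertex $c$ and put $W=w(c)$. The components of $T-c$ are the {\em branches}. Since Player 2 can choose $c$, we have $\val(T)\leq W$.

Let $T_x$ consist of $x$ and its descendants, let $s(x)=|T_x|$, and let $x[h]$ be the vertex of depth $h$ on the path from $c$ to $x$. The next lemma is (\ref{cut}) in this notation.

\begin{lemma}\label{gain}
Let $x\neq y$ have depths $i$ and $j$. Put $e=i+j$ if one of them is an ancestor of the other, and $e=|i-j|$ if they lie in different branches. In both cases,
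\[
A(x,y)=\begin{cases}
s\big(x[\lfloor e/2\rfloor+1]\big) & \text{if } i\geq j,\\
n-s\big(y[\lceil e/2\rceil]\big) & \text{if } i<j.
\end{cases}
\]
\end{lemma}

We also need a simple bound from a uniform strategy, of the kind used in \cite{JV}.

\begin{lemma}\label{pendant}
Suppose that $T$ contains a path $z_1,\dots,z_h$ with $h\leq n/2$, where $z_1$ is a leaf and $z_2,\dots,z_h$ have degree $2$. Then $\val(T)\geq h-2\sqrt h$.
\end{lemma}

\begin{proof}
Let $k=\lceil\sqrt h\,\rceil$ and let $X$ be uniform on $I=\{z_{h-k+1},\dots,z_h\}$. By (\ref{mono}), Player 2 has a best reply in $I$. Distinct $x,y\in I$ satisfy $A(x,y)\geq h-k+1$. Therefore $\GG(X)\geq(1-1/k)(h-k+1)\geq h-(k-1)-h/k\geq h-2\sqrt h$.
\end{proof}

\section{Spiders}

A {\em spider} consists of $m\geq3$ disjoint paths, the {\em legs}, each joined by one end to a further vertex, the {\em body}. In this section the longest leg has $\ell<n/2$ vertices, so the body is the centroid and $W=\ell$. Let $\ell_x$ be the number of vertices in the leg containing $x$. For $x\neq y$, Lemma \ref{gain} becomes
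\begin{equation}\label{spidergain}
A(x,y)=\begin{cases}
\ell_x-\lfloor e/2\rfloor & \text{if } i\geq j,\\
n-1-\ell_y+\lceil e/2\rceil & \text{if } i<j.
\end{cases}
\end{equation}

\subsection{Legs of Equal Length}

Suppose that all legs have $\ell$ vertices, and put $a=m-1$. Player 1 wins about $a$ legs when she starts closer to the body than Player 2. This surplus pays for the risk that the two players choose the same vertex, and so she can afford more probability at each depth than at the one before. The following strategies balance the two effects.

\begin{definition}
For $0\leq k\leq\ell$, let $N_k=1+a+a^2+\dots+a^{2k}$.
\begin{itemize}
\item[(i)] The safe strategy $X_k$ gives probability $1/N_k$ to the body and $a^{2i-1}/N_k$ to each vertex of depth $i$, for $1\leq i\leq k$.
\item[(ii)] The opposing strategy $Y_k$ gives probability $a^{2(k-j)}/N_k$ to each vertex of depth $j$, for $0\leq j\leq k$.
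\end{itemize}
\end{definition}

In both cases the probabilities sum to $1$, since each positive depth has $a+1$ vertices.

\begin{theorem}\label{equal}
Let $S$ be the spider with $m\geq3$ legs of $\ell\geq1$ vertices each. Then
\[
\ell-\tfrac14\log_{m-1}\ell-1\ \leq\ \val(S)\ \leq\ \ell-\tfrac14\log_{m-1}\ell+1 .
\]
The strategy $X_k$ with $k=\lceil\frac12\log_{m-1}\ell\rceil$ guarantees the lower bound.
\end{theorem}

\begin{proof}
Throughout, $i$ and $j$ are the depths of $x$ and $y$. Write $A=\ell A_0+A_1$, where $A_0(x,y)$ equals $0$ if $x=y$, equals $a$ if $i<j$, and equals $1$ otherwise. We estimate the two parts separately. For any strategies,
\begin{align*}
A_0(X,y)&=1+(a-1)X(\text{depth}<j)-X(y),\\
A_0(x,Y)&=1+(a-1)Y(\text{depth}>i)-Y(x).
\end{align*}
For $1\leq j\leq k$ and $0\leq i\leq k$, summing geometric series gives
\begin{equation}\label{tails}
X_k(\text{depth}<j)=\frac{a^{2j-1}-1}{(a-1)N_k},\qquad
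Y_k(\text{depth}>i)=\frac{a^{2(k-i)}-1}{(a-1)N_k}.
\end{equation}
Consequently,
\begin{equation}\label{A0}
A_0(X_k,y)=\begin{cases}1-1/N_k&\text{if } j\leq k,\\ a&\text{if } j>k,\end{cases}
\qquad
A_0(x,Y_k)=\begin{cases}1-1/N_k&\text{if } i\leq k,\\ 1&\text{if } i>k.\end{cases}
\end{equation}

Let $M(i,j)$ be the mean of $A_1(x,y)$ over all $x$ of depth $i$ and all $y$ of depth $j$. By symmetry, the mean is unchanged if one of the two vertices is held fixed. When $i,j\geq1$, they share a leg with probability $1/m$. As $n-1-\ell=a\ell$, equation (\ref{spidergain}) gives
\[
M(i,j)=\begin{cases}
-\lfloor (i-j)/2\rfloor-j/m&\text{if } i>j,\\
0&\text{if } i=j,\\
\lceil (j-i)/2\rceil+i/m&\text{if } i<j.
\end{cases}
\]
In all three cases,
\[
0\leq M(i,j)+\frac i2\leq\frac{j+1}{2}+\frac{(j-1)^+}{3}.
\]
By (\ref{tails}), $Y_k(\text{depth}\geq r)\leq a^{1-2r}\leq2^{1-2r}$ for $r\geq1$. Under $Y_k$, the mean of $j$ is therefore at most $2/3$, and the mean of $(j-1)^+$ is at most $1/6$. Since $\frac12+\frac13+\frac1{18}=\frac89$, we obtain
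\begin{equation}\label{A1}
A_1(X_k,y)\geq-\frac k2,\qquad A_1(x,Y_k)\leq-\frac i2+\frac89
\end{equation}
for all $x$ and $y$.

For the lower bound, let $\lambda=\log_a\ell$ and $k=\lceil\lambda/2\rceil\leq\ell$. Put $\tau=k-\lambda/2\in[0,1)$. By (\ref{A0}) and (\ref{A1}),
\[
\GG(X_k)\geq\ell-\frac{\ell}{a^{2k}}-\frac k2\geq\ell-\frac\lambda4-\left(4^{-\tau}+\frac\tau2\right).
\]
The expression in brackets is convex in $\tau$ and is at most $1$ at $\tau=0$ and $\tau=1$. So it is at most $1$.

For the upper bound, the case $\ell=1$ follows from $\val(S)\leq\ell$. Let $\ell\geq2$ and $K=\lfloor\frac12\log_a(3\ell/4)\rfloor$, so that $0\leq K\leq\ell$. Since $N_k\leq2a^{2k}$,
\[
\sum_{k=0}^K\frac{N_k}{2\ell}\leq\frac43\cdot\frac{a^{2K}}{\ell}\leq1 .
\]
Let $Y$ follow $Y_k$ with probability $N_k/(2\ell)$ for each $0\leq k\leq K$, and give the remaining probability to $Y_0$. By (\ref{A0}), each $k$ with $i\leq k\leq K$ lowers $\ell A_0(x,Y)$ by $1/2$. Thus $\ell A_0(x,Y)\leq\ell-(K+1-i)^+/2$. Adding (\ref{A1}), we find for every $x$ that
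\[
A(x,Y)\leq\ell-\frac{K+1}{2}+\frac89\leq\ell-\frac\lambda4+\frac14\log_2\frac43+\frac89 .
\]
Finally, $\frac14\log_2\frac43<\frac19$.
\end{proof}

Equations (\ref{A0}) and (\ref{A1}) also show that a safe strategy confined to depth at most $k$ earns at most $\ell-\ell/N_k+1$ against $Y_k$. The CSS algorithm never goes beyond depth $3$. On the spider with three legs of $\ell\geq3$ vertices, it therefore guarantees at most $\frac{126}{127}\ell+1$, which is below the safety value by $\Omega(n)$.

\subsection{Legs of Unequal Length}

The {\em gap} of a leg is $\ell$ minus its number of vertices. Roughly speaking, Player 1 can use a leg of gap $t$ at little cost as long as she puts probability $O(1/t)$ on it. The rate at which her probabilities can grow thus changes with the depth, and the following recursion keeps track of it.

\begin{definition}\label{scales}
Let $\gamma=(n-2\ell)/\ell>0$ and $\eta=\min(1,\gamma)$. Put $t_0=1/\eta$. For $r\geq0$, let $L_r$ be the set of legs whose gap is at most $\min(t_r,\ell/2)$, and let
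\[
t_{r+1}=(1+\gamma|L_r|)\,t_r .
\]
Let $R$ be the least $r\geq0$ such that $t_r\geq\eta\ell$.
\end{definition}

\begin{theorem}\label{unequal}
Let $S$ be a spider on $n$ vertices whose longest leg has $\ell<n/2$ vertices. Then
\[
\left|\val(S)-\left(\ell-\frac R2\right)\right|\leq\frac{15}{\eta}.
\]
\end{theorem}

The proof, which again gives explicit strategies for both players, is in the Appendix.

The error is bounded as soon as $\ell/n$ is bounded away from $1/2$. For example, legs of $\ell$, $\ell$ and $\ell/2$ vertices give the value $\ell-\frac12\log_2\ell+O(1)$. In general $|L_r|\leq2n/\ell=2(2+\gamma)$, so $t_{r+1}\leq(1+\gamma)^4t_r$ and $R\geq\ln(\eta^2\ell)/(4\gamma)$. If the number of legs is bounded and $(n-2\ell)/\sqrt n\to\infty$, then $\gamma/\eta$ is bounded and $\eta^2\ell\to\infty$. In that case $\eta R\to\infty$, and so $\ell-\val(S)\sim R/2$. Spiders with $\ell\geq n/2-O(\sqrt n)$ are treated, less precisely, in Corollary \ref{extremal}.

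\section{An Algorithm to Find Optimal Safe Strategies on Any Tree}

We now return to an arbitrary tree $T$. We shall discard possible starting vertices, while gains are always counted in the whole of $T$.

\subsection{Pruning the Branches}

\begin{definition}
A connected set $U$ of vertices containing $c$ is {\em sufficient} if all strategies $X$ and $Y$ supported on $U$ satisfy
\[
\GG(X)=\min_{y\in U}A(X,y),\qquad \MG(Y)=\max_{x\in U}A(x,Y).
\]
\end{definition}

If $U$ is sufficient, then the game with matrix $(A(x,y))_{x,y\in U}$ has value $\val(T)$. Moreover, a strategy within $\varepsilon\geq0$ of optimal in that game is within $\varepsilon$ of optimal on $T$. The set of all vertices is sufficient, and the next lemma lets us shrink it.

\begin{lemma}\label{prune}
Let $U$ be sufficient, let $x\in U\setminus\{c\}$ and let $U'=U\setminus T_x$. Suppose that some strategy $Z$ supported on $U'$ satisfies $A(Z,y)\geq A(x,y)$ for all $y\in U'$. Then $U'$ is sufficient.
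\end{lemma}

\begin{proof}
Let $X$ and $Y$ be supported on $U'$, let $z\in T_x$, and let $v\in U'$ be the parent of $x$. Every path from $z$ to $U'$ contains $x$ and $v$. By (\ref{mono}), we have $A(X,z)\geq A(X,v)$ and
\[
A(z,Y)\leq A(x,Y)\leq A(Z,Y)\leq\max_{u\in U'}A(u,Y).
\]
So the minimum and the maximum over $U$ are both attained in $U'$.
\end{proof}

We construct such a strategy $Z$ in two situations. In the first, $T_x$ is small.

\begin{lemma}\label{light}
Let $x$ be a child of $v$ such that
\begin{equation}\label{threshold}
s(x)\leq\frac{w(v)\,(n-w(v))}{n}.
\end{equation}
Let $u$ be the neighbour of $v$ in a largest component of $T-v$. Let $Z$ choose $v$ with probability $w(v)/n$, and $u$ otherwise. Then $u\neq x$, and $A(Z,y)\geq A(x,y)$ for all $y\notin T_x$.
\end{lemma}

\begin{proof}
Since $s(x)<w(v)$, we have $u\neq x$. If $y\in\{u,v\}$, then $A(x,y)$ and $A(Z,y)$ are the left and right sides of (\ref{threshold}).

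For any other $y\notin T_x$, we have $A(v,y)\geq A(x,y)$ by (\ref{mono}), and it remains to show that $A(u,y)\geq A(x,y)$. If $y$ lies in the same component of $T-v$ as $u$, this is again (\ref{mono}). Otherwise, $u$ and $x$ are at the same distance $D\geq2$ from $y$. If $D=2$, then $A(u,y)=w(v)>s(x)=A(x,y)$. If $D\geq3$, then the edge deleted in (\ref{cut}) is the same for $u$ and $x$, and lies between $v$ and $y$. Hence $A(u,y)=A(x,y)$.
\end{proof}

In the second situation, $x$ is far from the centroid. Here we use geometrically growing probabilities, as we did for spiders. Put
\begin{equation}\label{depth}
\rho=\frac{n-W}{W}\geq1,\qquad
H=\min\left\{3\lceil\sqrt W\,\rceil,\ 2+\lceil\log_\rho W\rceil\right\},
\end{equation}
where the second term is omitted if $\rho=1$.

\begin{lemma}\label{deep}
Let $c=u_0,u_1,\dots,u_h=x$ be a path with $h\geq H$. There is a strategy $Z$ on $\{u_0,\dots,u_{h-1}\}$ such that $A(Z,y)\geq A(x,y)$ whenever $y$ belongs to this set or to a branch not containing $x$.
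\end{lemma}

\begin{proof}
There are integers $k\geq0$ and $b\geq1$ such that $k+2b\leq h$ and $bG\geq W$, where $G=1+\rho+\dots+\rho^k$. Indeed, according to which term attains the minimum in (\ref{depth}), take $k=b=\lceil\sqrt W\,\rceil$, or take $k=\lceil\log_\rho W\rceil$ and $b=1$. Let $Z(u_i)=\rho^i/G$ for $0\leq i\leq k$. For $y$ in another branch, the claim follows from (\ref{mono}).

Now let $y=u_j$ with $j<h$, and write $s_i=s(u_i)$. The integers $s_1,\dots,s_h$ are strictly decreasing, and $s_1\leq W$. By Lemma \ref{gain}, the gain to be matched is
\[
g=A(x,u_j)=s_{\lfloor(h+j)/2\rfloor+1}\leq s_{b+1}\leq W-b .
\]
If $j<i\leq k$, then $h-i\geq2b$, and so $A(u_i,u_j)=s_{\lfloor(i+j)/2\rfloor+1}\geq g+b$. If $i<j$, then $A(u_i,u_j)\geq n-W=\rho W\geq\rho(g+b)$. This settles the case $j>k$. For $j\leq k$ it gives
\[
A(Z,u_j)\geq\frac{g+b}{G}\Big(\sum_{0\leq i<j}\rho^{i+1}+\sum_{j<i\leq k}\rho^i\Big)
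=(g+b)\Big(1-\frac1G\Big)\geq g+b-\frac WG\geq g. \qedhere
\]
\end{proof}

\subsection{The Pruning Algorithm}

The algorithm applies the two lemmas in turn.

\begin{algorithm}[Centroid pruning]\label{alg}\leavevmode
\begin{itemize}
\item[] \textsc{Input:} A tree $T$ with $n\geq2$ vertices.
\item[] \textsc{Step 1:} Root $T$ at a centroid vertex $c$. Compute all depths, weights and subtree sizes. Let $U=V(T)$.
\item[] \textsc{Step 2:} Working down from the root, remove $T_x$ from $U$ whenever $x$ and its parent $v$ satisfy (\ref{threshold}).
\item[] \textsc{Step 3:} Remove from $U$ all vertices of depth at least $H$.
\item[] \textsc{Step 4:}
\begin{itemize}
\item[(a)] Suppose that $U$ consists of $c$ and $\mu$ of its children, each with a subtree of size $W$. Put $D=W+\mu(n-W)$. Let $X$ give probability $(n-W)/D$ to each of these children, let $Y$ give $W/D$ to each, and let both put the rest on $c$.
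\item[(b)] Otherwise, compute the matrix $(A(x,y))_{x,y\in U}$.
\end{itemize}
\item[] \textsc{Output:} The set $U$, with the strategies from (a) or the matrix from (b).
\end{itemize}
\end{algorithm}

\begin{theorem}\label{kernel}
On every tree with $n\geq2$ vertices, Algorithm \ref{alg} runs in time $O(n)$. The set $U$ is sufficient. It is a union of fewer than $2n/W$ paths which start at $c$, are otherwise disjoint, and have fewer than $H$ edges each. In case (a), the strategies $X$ and $Y$ are optimal and
\begin{equation}\label{star}
\val(T)=\frac{\mu W(n-W)}{W+\mu(n-W)}.
\end{equation}
Case (a) occurs whenever $W\leq\sqrt n$. If $W>\sqrt n$, and in particular in case (b), then $|U|=O(\sqrt n)$.
\end{theorem}

\begin{proof}
Consider a removal in Step 2. If $v\neq c$, then $s(v)\leq n/2$ and $w(v)=n-s(v)$, and the vertex $u$ of Lemma \ref{light} is the parent of $v$. If $v=c$, then $u$ is a child with $s(u)=W$, and Step 2 never removes such a child. In both cases $u$ and $v$ remain in $U$. By Lemmas \ref{prune} and \ref{light}, the set $U$ stays sufficient.

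For $v\neq c$, the right side of (\ref{threshold}) is $s(v)-s(v)^2/n\geq s(v)/2$, so at most one child of $v$ survives. For $v=c$ it is $W-W^2/n\geq W/2$, so fewer than $2n/W$ children survive. After Step 2, the set $U$ is thus a union of fewer than $2n/W$ paths from $c$, one in each surviving branch. Lemmas \ref{prune} and \ref{deep}, applied to one path at a time, show that $U$ is still sufficient after Step 3.

In case (a), the centroid gains $n-W$ against a child in $U$, and such a child gains $W$ against every other vertex of $U$. It follows that $A(X,y)=A(x,Y)=\mu W(n-W)/D$ for all $x,y\in U$. This proves optimality and (\ref{star}).

Suppose that $W\leq\sqrt n$. A child $x$ of a vertex $v\neq c$ has $s(x)\leq s(v)-1\leq s(v)-s(v)^2/n$, so it is removed. A child $x$ of $c$ with $s(x)<W$ has $s(x)\leq W-W^2/n$, so it is removed as well. Since $H\geq2$, we are in case (a).

Suppose that $W>\sqrt n$. We have $|U|\leq2nH/W$, and we may assume that $n$ is large.
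\begin{itemize}
\item[(i)] If $W\geq n/3$, then $|U|\leq6H=O(\sqrt n)$.
\item[(ii)] If $n^{2/3}\leq W<n/3$, then $\rho>2$. So $H=O(\log n)$ and $|U|=O(n^{1/3}\log n)$.
\item[(iii)] If $\sqrt n<W<n^{2/3}$, then $\rho\geq n^{1/3}-1$. So $H=O(1)$ and $|U|=O(\sqrt n)$.
\end{itemize}

Steps 1--3 take a bounded number of traversals of $T$. (Rounding in the logarithm is harmless: by Lemma \ref{deep}, one may as well cut at depth $H+1$.) In case (b), the matrix has $O(n)$ entries. Once the subtree sizes along each path of $U$ are stored in an array, Lemma \ref{gain} gives each entry in constant time.
\end{proof}

In a complete $m$-ary tree with $m\geq2$, every vertex $x$ with parent $v$ has $s(x)<s(v)/2$. Hence case (a) occurs, with $\mu=m$ and $W=(n-1)/m$. Formula (\ref{star}) then recovers the value
\[
\frac{(n-1)((m-1)n+1)}{n(m^2-m+1)+m-1}
\]
found for these trees in \cite{JV}.

\section{Assessment of the Pruning Algorithm}

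In case (b), a linear program with $O(\sqrt n)$ variables gives exactly optimal strategies. To bound the total work we use two published results.

The first is due to Cohen, Lee and Song \cite[Theorem 2.1]{CLS}. Consider a program $\min\{f^Tz: Bz=b,\ z\geq0\}$ with $N$ variables and no redundant constraints, all of whose feasible points satisfy $\|z\|_1\leq P$. For $0<\delta\leq1$, their algorithm finds $z\geq0$ with $f^Tz$ at most $\delta P\|f\|_\infty$ above the optimum, and with $\|Bz-b\|_1\leq\delta(P\sum|B_{ij}|+\|b\|_1)$. With known bounds for matrix multiplication, it uses an expected $O(N^{2.38}\log(N/\delta))$ arithmetic operations.

The second is due to Aldous \cite{Ald}. In a uniformly random labelled tree on $n$ vertices, take the sizes of the three largest branches at the centroid and divide them by $n$. The resulting vector converges in distribution to one that has a density on $\{x_1+x_2+x_3=1,\ 0<x_i<1/2\}$.

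\begin{corollary}\label{time}\leavevmode
\begin{itemize}
\item[(i)] For every tree on $n\geq2$ vertices and every $0<\varepsilon\leq1$, a safe strategy $X$ with $\GG(X)\geq\val(T)-\varepsilon$ can be found in an expected $O(n^{1.19}\log(n/\varepsilon))$ arithmetic operations.
\item[(ii)] If $W\leq\sqrt n$, or if $n/\ln n\leq W\leq n/2-n/\ln n$, then the exact safety value and optimal strategies for both players can be found in time $O(n)$. The proportion of labelled trees on $n$ vertices that satisfy this condition tends to $1$.
\end{itemize}
\end{corollary}

\begin{proof}
Run Algorithm \ref{alg}. In case (a) we are done. In case (b), maximize $g$ subject to $\sum_{x\in U}X(x)=1$ and $A(X,y)=g+\xi_y$ for all $y\in U$, with $X,g,\xi\geq0$. This program has $2|U|+1=O(\sqrt n)$ variables and independent constraints. Its coefficients are at most $n$ in absolute value, and its feasible points have norm $O(n^2)$. For (i), apply \cite{CLS} with $\delta=\varepsilon n^{-C}$, where $C$ is a sufficiently large constant, and rescale $X$ to have sum $1$.

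In the second range of (ii), we have $2n/W\leq2\ln n$ and $\rho\geq1+4/\ln n$. Hence $|U|=O(\log^3n)$. Any polynomial-time method solves the program and its dual exactly in time polynomial in $\log n$. By \cite{Ald}, the ratio $W/n$ in a random labelled tree converges in distribution to a variable with values in the open interval $(0,1/2)$. This gives the last statement.
\end{proof}

The bound on $|U|$ cannot be improved in order. It also limits how close the safety value of a tree can come to $n/2$.

\begin{corollary}\label{extremal}
Every tree on $n$ vertices has safety value at most $n/2-\Omega(\sqrt n)$. For a path, or for a spider with a leg of at least $n/2-O(\sqrt n)$ vertices, the safety value is $n/2-\Theta(\sqrt n)$, and every optimal safe strategy uses $\Omega(\sqrt n)$ vertices.
\end{corollary}

\begin{proof}
Let $X$ be an optimal safe strategy supported on $k$ vertices. Since $A(x,y)+A(y,x)\leq n$ and $A(x,x)=0$,
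\begin{equation}\label{support}
\val(T)\leq A(X,X)\leq\frac n2\Big(1-\sum_xX(x)^2\Big)\leq\frac n2-\frac{n}{2k}.
\end{equation}
If $W>\sqrt n$, Theorem \ref{kernel} allows us to take $k=O(\sqrt n)$. Otherwise $\val(T)\leq W\leq\sqrt n$. This proves the first statement. For the paths and spiders in question, Lemma \ref{pendant} gives $\val(T)\geq n/2-O(\sqrt n)$, and then (\ref{support}) forces $k=\Omega(\sqrt n)$.
\end{proof}

\section{Conclusion and Future Work}

The safety value of a spider with equal legs is now known to within one vertex. On any tree, the safe game reduces exactly to a game on paths leaving the centroid, which either has a closed-form solution or has order $O(\sqrt n)$.

Two questions remain. We have not shown that optimal strategies can be found in linear time on every tree. The reduced matrix has only $O(n)$ entries and the special form given by Lemma \ref{gain}, so a direct method may well outperform general linear programming. Also, for spiders whose longest leg has at least $n/2-O(\sqrt n)$ vertices, we have found the order of $n/2-\val(S)$ but not its leading constant.

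\section*{Appendix: Proof of Theorem \ref{unequal}}

We use the notation of Definition \ref{scales}. Each $L_r$ contains a longest leg, so
\[
t_{r+1}\geq(1+\gamma)t_r\geq(1+\eta)t_r\geq2^\eta t_r .
\]
Put $\Lambda=\eta^2\ell$. Then $R\leq1+(\log_2\Lambda)^+/\eta$. If $\Lambda<16$, then $R\leq5/\eta$, and Lemma \ref{pendant} gives $\ell-8/\eta\leq\val(S)\leq\ell$. The theorem follows in this case. From now on let $\Lambda\geq16$, so that
\begin{equation}\label{room}
R+1\leq\frac{2+\log_2\Lambda}{\eta}\leq\frac{\Lambda}{2\eta}=\frac{\eta\ell}{2}.
\end{equation}
Every leg in $L_r$ has at least $\ell/2$ vertices, and therefore reaches depth $R+1$.

Let $\Delta_x$ be the gap of the leg containing $x$, and let $F=A-\ell$. Then $F(x,x)=-\ell$. For distinct $x,y$ of depths $i,j$, equation (\ref{spidergain}) gives
\begin{align}
\gamma\ell&\leq F(x,y)\leq\gamma\ell+\Delta_y+j&&\text{if } i<j,\label{F1}\\
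-\Delta_x-\frac{i+j}{2}&\leq F(x,y)\leq-\Delta_x-\frac{i-j-1}{2}&&\text{if } i\geq j.\label{F2}
\end{align}

\subsection*{The lower bound}
Fix a longest leg, called the main leg. Put
\[
P_j=\frac{t_0}{(1+\gamma)\,t_{R-j}}\quad(0\leq j\leq R),\qquad P_{R+1}=1,
\]
and note that $P_0\leq1/((1+\gamma)\Lambda)$. We define two measures $\pi$ and $\sigma$ on the vertices.
\begin{itemize}
\item[(i)] For $1\leq j\leq R$, the measure $\pi$ gives mass $\gamma P_{j-1}$ to the vertex of depth $j$ on each leg in $L_{R-j}$. It also gives mass $\gamma P_R$ to the vertex of depth $R+1$ on the main leg.
\item[(ii)] The measure $\sigma$ gives mass $1/(\gamma\ell)$ to each vertex of depth $1,\dots,R+1$ on the main leg.
\end{itemize}
The mass of $\pi$ at depth $j$ is $P_j-P_{j-1}$ for $1\leq j\leq R+1$, so its total mass is $1-P_0$. By (\ref{room}), the total mass of $\sigma$ is at most $1/2$. Hence $\nu=\pi+\sigma$ has total mass $|\nu|\in[1/2,2]$.

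Let $y$ have depth $j$, where $1\leq j\leq R+1$. Then
\[
\nu(\text{depth}<j)=P_{j-1}-P_0+\frac{j-1}{\gamma\ell},\qquad
\nu(y)\leq\gamma P_{j-1}+\frac1{\gamma\ell}.
\]
As $\gamma/(1+\gamma)\leq\eta$, we have $\gamma\ell P_0\leq1/\eta$. It follows that
\begin{equation}\label{surplus}
\gamma\ell\,\nu(\text{depth}<j)-\ell\,\nu(y)\geq j-1-\frac1\gamma-\gamma\ell P_0\geq j-\frac3\eta .
\end{equation}
This also holds for $j=0$, where the left side is zero.

Next we bound the cost of using shorter legs. The main leg has gap zero. Any other leg that first appears in $L_r$ has gap at most $t_r$, and its mass is at most
\[
\sum_{u\geq r}\frac{\gamma t_0}{(1+\gamma)t_{u+1}}\leq\frac{t_0}{(1+\gamma)t_r}.
\]
At most $2n/\ell\leq4(1+\gamma)$ legs are used. Therefore
\begin{equation}\label{gaps}
\sum_x\nu(x)\Delta_x\leq4t_0=\frac4\eta .
\end{equation}
For $y$ of depth $j\leq R+1$, inequalities (\ref{F1})--(\ref{gaps}) and $|\nu|\leq2$ give
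\[
\sum_x\nu(x)F(x,y)\geq j-\frac7\eta-|\nu|\,\frac{R+1+j}{2}\geq-\frac7\eta-|\nu|\,\frac{R+1}{2}.
\]
For deeper $y$, the sum is positive by (\ref{F1}). Dividing by $|\nu|$, we conclude that
\[
\GG(\nu/|\nu|)\geq\ell-\frac{R+1}{2}-\frac{14}{\eta}\geq\ell-\frac R2-\frac{15}{\eta}.
\]

\subsection*{The upper bound}
Let $B=\lceil2/\eta\rceil\leq3/\eta$ and $K=R-1-B$. If $K\leq0$, then $R\leq4/\eta$, and the bound $\val(S)\leq\ell$ is enough. Let $K\geq1$. Since $(1+\eta)^B\geq4$, we have
\begin{equation}\label{tK}
t_K\leq t_{R-1}/4<\eta\ell/4 .
\end{equation}
For $0\leq r\leq K$, put
\[
\theta_r=\frac{t_r-t_0}{\gamma\ell}+\sum_{B<u\leq r}\frac1{t_u}.
\]
The first term is at most $1/4$ by (\ref{tK}). The second is at most $\eta\sum_{u>B}(1+\eta)^{-u}\leq1/4$. Thus $0=\theta_0\leq\theta_r\leq1/2$.

For $0\leq r<K$, let the opposing strategy $Y$ give probability $\theta_rt_r/\ell$ to the vertex of depth $K-r$ on each leg in $L_r$. The remaining probability goes to the body. For $0\leq r\leq K$, let $Q_r$ be the probability placed at depths greater than $K-r$. Since $\gamma|L_u|t_u=t_{u+1}-t_u$,
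\begin{equation}\label{Q}
\gamma\ell\,Q_r=\sum_{u=0}^{r-1}\theta_u(t_{u+1}-t_u)\leq\frac{t_r}{2}.
\end{equation}
With (\ref{tK}), this gives $Q_r\leq\frac18(1+\eta)^{r-K}$. So $Y$ is well defined, the body has probability at least $7/8$, and the mean depth under $Y$ is $\sum_{r=1}^KQ_r\leq1/(4\eta)$.

Let $F_0(x,y)$ equal $-\ell$ if $x=y$, equal $\gamma\ell+\Delta_y$ if $i<j$, and equal $-\Delta_x$ otherwise. By (\ref{F1}) and (\ref{F2}), all $x$ and $y$ satisfy
\begin{equation}\label{F0}
F(x,y)\leq F_0(x,y)-\frac i2+2j+\frac12 .
\end{equation}

Let $x$ have depth $i=K-r$, where $0\leq r\leq K$. The terms of $F_0(x,Y)$ with $j\leq i$ are nonpositive. We claim that their sum is at most $-\theta_rt_r$.
\begin{itemize}
\item[(i)] If $x$ is the body, the term $y=x$ is at most $-7\ell/8$, and (\ref{tK}) gives the claim.
\item[(ii)] If $x$ is on a leg in $L_r$, the term $y=x$ equals $-\theta_rt_r$.
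\item[(iii)] Otherwise $Y(x)=0$, and $\Delta_x>t_r$ because $t_r<\ell/2$. The term in which $y$ is the body is then at most $-7t_r/8$.
\end{itemize}
The legs in $L_u$ have gap at most $t_u$. By (\ref{Q}), the terms with $j>i$ sum to at most
\[
\gamma\ell\,Q_r+\sum_{u=0}^{r-1}\frac{|L_u|\theta_ut_u^2}{\ell}
\leq\sum_{u=0}^{r-1}\theta_u(t_{u+1}-t_u)+\sum_{u=0}^{r-1}\frac{(t_{u+1}-t_u)t_{u+1}}{\gamma\ell}.
\]
On the other hand, summation by parts and the definition of $\theta_r$ give
\begin{align*}
\theta_rt_r-\sum_{u=0}^{r-1}\theta_u(t_{u+1}-t_u)
&=\sum_{u=0}^{r-1}(\theta_{u+1}-\theta_u)t_{u+1}\\
&=\sum_{u=0}^{r-1}\frac{(t_{u+1}-t_u)t_{u+1}}{\gamma\ell}+(r-B)^+ .
\end{align*}
Together these show that $F_0(x,Y)\leq-(r-B)^+\leq(B-r)/2$, and hence
\[
F_0(x,Y)-\frac i2\leq\frac{B-K}{2}.
\]
The last inequality also holds for $i>K$, since then $F_0(x,Y)\leq0$. Averaging (\ref{F0}) over $Y$, we obtain
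\[
\MG(Y)\leq\ell+\frac{B-K}{2}+\frac1{2\eta}+\frac12
=\ell-\frac R2+B+1+\frac1{2\eta}\leq\ell-\frac R2+\frac5\eta .
\]
This completes the proof. \qed

\end{document}
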